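# Multi-Step Forecasting of Curves by Nested Predictive Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a functional auto-regression can be forecast $h$ periods ahead from $n$ noisy curves. The answer depends on the predictive factors of Kargin and Onatski at all shorter horizons: a factor that still predicts after $s$ periods costs $(s+1)^2/(nh)$ to learn. For processes whose memory is of the order of the horizon, this rule gives the minimax risk up to logarithms, for every profile of predictive eigenvalues and every level of measurement error. The risk is attained by computing predictive factors at doubling horizons, each time within the span of the factors retained before. In contrast, every forecast built from the sample covariance and the lag-$h$ cross-covariance can lose a power of the sample size. This applies to principal components and to ordinary predictive factors.

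## 1. Introduction

Curves such as the term structure of interest rates are recorded daily, but the forecasts that matter look weeks or months ahead. The horizon, measured in sampling periods, is then a large parameter of the problem. This paper studies how the attainable accuracy depends on it.

Kargin and Onatski (2004) argued that good predictors of the forward curve can have small variance, so that the leading principal components miss them. They proposed predictive factors instead and proved that a regularized estimate of these factors is consistent. In their application they had to choose between iterating a one-day operator 252 times and regressing directly on the one-year lag. They chose the direct regression, because iteration amplifies the bias caused by measurement error.

What does this protection cost, and can it be had more cheaply? Theorem 1 shows that the cost can be a power of the sample size, for every method based on the sample moments of the direct regression. Theorems 2 and 3, our main results, show that the cost is avoidable and identify the best possible rate. Let $\lambda_{s,i}$ be the reduction in mean squared error due to the $i$-th predictive factor at horizon $s$. Let $\tau^2$ bound the variance of the measurement error in any direction. Up to logarithms, the minimax excess risk is

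$$\max_{0\le s<h}\ \max_{i\ge1}\ \min\Big\{\lambda_{s,i},\ \frac{i(s+1)^2}{nh}\Big\}\;+\;\frac hn\;+\;\min\Big\{\tau^2,\frac{\tau}{\sqrt h}\Big\}.$$

The method that attains this rate selects its own number of factors. It needs no knowledge of the eigenvalues and no gaps between them.

For example, let the auto-regressive operator be Hilbert-Schmidt and let there be no measurement error. The optimal rate is then $(nh)^{-1/2}+h/n$, which equals $n^{-2/3}$ at $h=n^{1/3}$. Direct methods cannot improve on $n^{-1/2}$ at any horizon.

Rate theory for functional auto-regression has concentrated on one-step forecasts. Bosq (2000) treats principal components, and Kargin and Onatski (2008) give rates for predictive factors. Mas and Roche (2026) obtain minimax one-step rates, with constants that depend on persistence. Inzerilli et al. (2023) bound the long-horizon error of iterated operator estimates by the one-step error times factors that grow with persistence.

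The choice between direct and iterated forecasts is an old subject; see Ing (2003), Schorfheide (2005), and Marcellino, Stock and Watson (2006). Closest to our question, Somalwar et al. (2025) show that the direct method has the larger variance and, under partial observation, the smaller bias. Their dimension and horizon are fixed, so both variances are of order $1/n$.

We borrow two further ideas. One-step revisions of a forecast are less noisy than its total error, which is the basis of temporal difference learning (Duan, Wang and Wainwright (2021), Cheikhi and Russo (2023)). Auxiliary regressions can be used to learn a subspace of predictors (Ando and Zhang (2005)).

Our analysis has limits. We assume Gaussian-type tails, a known mean, and known bounds on scale and memory. If the memory $H$ greatly exceeds $h$, the upper bound contains $H/n$ where the lower bound contains $h/n$. We have not optimized logarithms or constants, and we make no empirical claims.

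Section 2 sets up the model and Section 3 the estimation problem. Section 4 examines direct and iterated forecasts. Section 5 introduces the new method, and Section 6 shows that it is optimal. The theorems are proved in the appendices.

## 2. Model

Curves are elements of a real separable infinite-dimensional Hilbert space. A prime denotes the adjoint, so $x'y$ is a scalar product and $xy'$ is an operator. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Hilbert-Schmidt norm, and $\lambda_i(\cdot)$ is the $i$-th largest eigenvalue.

The true curve $f_t$ and the observed curve $g_t$ satisfy

$$f_{t+1}=\rho f_t+\varepsilon_{t+1},\qquad g_t=f_t+u_t,$$

where $f_t=\sum_{k\ge0}\rho^k\varepsilon_{t-k}$ is the stationary solution. The covariance operators of $f_t,\varepsilon_t,u_t$ are $\Gamma,\Sigma,R$. We observe $g_1,\dots,g_n$ and forecast $f_{n+h}$.

Throughout, $n\ge8$, $1\le h\le n$, $H\ge h$, $K\ge7$, $0\le\tau\le1$ and $L=\log n$. Constants $c,C>0$ depend only on $K$ unless stated otherwise.

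**Assumption 1** *The sequences $\{\varepsilon_t\}$ and $\{u_t\}$ are centered, i.i.d., and independent of each other. Moreover $Ee^{\|f_t\|^2}\le2$, $Ee^{\|u_t\|^2}\le2$ and $\|R\|\le\tau^2$.*

**Assumption 2** *$\|\rho^k\|\le Ke^{-k/H}$ for all $k\ge0$.*

**Assumption 3** *$\|\rho^k\|_2\le K$ for all $k\ge h/2$.*

For Gaussian or bounded curves, the moment conditions only fix the unit of measurement. They imply $\operatorname{tr}\Gamma\le1$ and $\operatorname{tr}R\le1$. Assumption 2 admits roots at a distance of order $1/H$ from unity. Assumption 3 concerns only the longer horizons. The one-period operator may be close to the identity in many directions.

## 3. The Estimation Problem

We compare a forecast $F=F(g_1,\dots,g_n)$ with that of someone who knows $\rho$ and sees the true curve. The excess mean squared error is

$$\mathcal R(F)=E\|f_{n+h}-F\|^2-E\|f_{n+h}-\rho^hf_n\|^2=E\|F-\rho^hf_n\|^2 .$$

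Define the **predictive eigenvalues** by

$$\lambda_{0,i}=\lambda_i(\Gamma+R),\qquad \lambda_{s,i}=\lambda_i\big(\rho^s\Gamma(\rho^s)'\big)\quad(s\ge1).$$

For $s=0$ these are the variances of the principal components of the observed curve. For $s\ge1$ they are the eigenvalues of the predictive factor problem of Kargin and Onatski at horizon $s$. Define also

$$p_s=\frac{(s+1)^2}{nh},\qquad r(\lambda)=\max_{0\le s<h}\ \max_{i\ge1}\ \min\{\lambda_{s,i},\,ip_s\},\qquad \omega=\min\Big\{\tau^2,\frac\tau{\sqrt h}\Big\}.$$

We call $p_s$ the price of a factor at horizon $s$. Then $r(\lambda)$ is the smallest level $t$ such that, at each horizon, the factors with eigenvalues above $t$ have a total price of at most $t$.

A **profile** is an array $\Lambda_{s,i}$, $0\le s<h$, $i\ge1$, that is non-increasing in each index and satisfies $\Lambda_{s,1}=1$ and $0\le\Lambda_{s,i}\le1/i$. The last bound reflects the normalization of the trace. Let $\mathcal P(\Lambda)$ be the class of models that satisfy Assumptions 1–3 and

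$$\lambda_{s,i}\le\Lambda_{s,i}+1/n\qquad\text{for all } s<h \text{ and } i\ge1 .$$

## 4. Direct and Iterated Forecasts

A stylized example explains the price $p_s$. A persistent level $y_t$ is pushed by $d$ short-lived factors $X_t\in\mathbb R^d$:

$$y_{t+1}=\mu y_t+\gamma\,\theta'X_t+\sigma\xi_{t+1},\qquad X_{t+1}=\varphi X_t+\sqrt{1-\varphi^2}\,e_{t+1}.\tag{E}$$

The shocks are independent standard Gaussian, $\mu=e^{-1/h}$, $\sigma^2=(1-\mu^2)/20$, and $\theta$ is unknown with $\|\theta\|\le1$. The curve has coordinates $f_t=(y_t,\sqrt\lambda X_t)$. The factors live for about $m=1/(1-\varphi)$ periods. The ideal forecast of the level is

$$\mu^hy_n+\psi_h\gamma\,\theta'X_n,\qquad\text{where }\ \psi_k=\sum_{a=0}^{k-1}\mu^{k-1-a}\varphi^a .\tag1$$

Since $\sigma^2$ is of order $1/h$, a one-period regression estimates each coordinate of $\gamma\theta$ with variance of order $1/(nh)$. The multiplier $\psi_h$ is of order $m$ when $m\le h$. So each factor should cost $m^2/(nh)$.

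Iterating a one-period estimate is an unsafe way to obtain this price. Take $\gamma=0$, and let measurement error account for a share $x$ of the variance of the observed level. The estimated root converges to $\mu(1-x)$, so its $h$-th power is off by the factor $(1-x)^h$. Already at $x=1/h$ the resulting forecast error is of constant order.

The direct regression avoids this bias, but its residual variance is of order one. Even a factor with $m=1$ then costs $1/n$. No regularization can repair this loss.

Call $F$ a **direct rule** if it is a measurable function of

$$\sum_{t\le n}g_t,\qquad\sum_{t\le n}g_tg_t',\qquad\sum_{t\le n-h}g_{t+h}g_t',\qquad g_n,\qquad T,$$

where $T=T(g_1,\dots,g_{n-1})$ is any tuning index with at most $n^{10}$ values. Principal component, ridge and predictive factor forecasts computed from these moments are direct rules. They remain so when their rank and regularization parameter are chosen from a grid by past out-of-sample performance.

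**Theorem 1** *Let $d\ge CL$ be an integer with $\Lambda_{0,d+1}\ge d/n$. Then every direct rule satisfies*

$$\sup_{\mathcal P(\Lambda)}\mathcal R(F)\ge c\,d/n .$$

*The bound holds already over Gaussian models without measurement error.*

The proof is in Appendix B.

## 5. Nested Predictive Factors

Since $\rho^h=\rho^{h-s}\rho^s$, a set of factors that suffices at horizon $s$ also suffices at horizon $h$. We therefore use short horizons, where regression is cheap, only to discard factors. The loadings are estimated once, at horizon $h$. No estimated operator is raised to a power.

Put $J=\lfloor\log_2h\rfloor+1$ and $s_j=\lfloor h/2^{J-j}\rfloor$ for $0\le j\le J$. Then $s_0=0$, $s_1=1$, $s_J=h$, and

$$p_{s_j}\le4p_{s_{j-1}},\qquad s_j\le h/2\ \text{ for } j<J.\tag2$$

The method has a regularization parameter $\alpha>0$ and a number of lags $1\le\ell\le h$. The predictor is

$$x_t=\ell^{-1/2}(g_t,\dots,g_{t-\ell+1}).$$

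The basic case is $\ell=1$; further lags only serve to average out large measurement errors. Let $N=\lfloor n/(10J)\rfloor$. Stage $j$ uses the dates $I_j=\{(2j+1)N+1,\dots,(2j+2)N\}$ and the operators

$$\hat G_j=\frac1N\sum_{t\in I_j}x_tx_t'+\alpha I,\qquad \hat D_j=\frac1N\sum_{t\in I_j}g_{t+s_j}x_t' .$$

We construct subspaces $S_0\supset S_1\supset\dots\supset S_{J-1}$.

1. At stage $0$, let $\hat\lambda_i,\hat b_i$ be the eigenvalues and eigenvectors of $\hat G_0-\alpha I$, in decreasing order.
2. At stage $j\ge1$, let $\hat\lambda_i,\hat b_i$ be the eigenvalues and eigenvectors of the pencil $\hat D_j'\hat D_j-\lambda\hat G_j$ compressed to $S_{j-1}$, in decreasing order. Normalize them so that $\hat b_i'\hat G_j\hat b_k=\delta_{ik}$, and put $\hat Q_j=\sum_i\hat b_i\hat b_i'$.
3. At each stage $j<J$, let $S_j$ be the span of those $\hat b_i$ for which
$$\hat\lambda_i>\alpha+i\,p_{s_j}.\tag3$$

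The **nested predictive factor forecast** is $\hat F=\hat D_J\hat Q_Jx_n$. If $\alpha>1$ we set $\hat F=0$.

**Theorem 2** *There is a constant $C_0=C_0(K)$ with the following property. If Assumptions 1–3 hold and $\alpha\ge C_0H(JL)^3/n$, then*

$$\mathcal R(\hat F)\le C\Big\{J^3\,r(\lambda)+J^2\alpha+\frac{\tau^2}\ell+\frac{\ell-1}h\Big\}.$$

The proof is in Appendix C.

**Remark:** The bound involves the eigenvalues of the actual process, which the method does not know. The smallest admissible $\alpha$ works for all of them, because rule (3) balances bias against variance. With $\ell=1$, measurement error contributes $C\tau^2$, with no amplification by $h$. With $\ell=\max\{1,\lceil\tau\sqrt h\rceil\}$, the last two terms sum to at most $2\omega$.

## 6. Optimality of Nested Predictive Factors

**Theorem 3** *For every profile $\Lambda$,*

$$c\Big\{\frac{r(\Lambda)}{L^2}+\frac hn+\omega\Big\}\ \le\ \inf_F\ \sup_{\mathcal P(\Lambda)}\mathcal R(F)\ \le\ C\Big\{J^3r(\Lambda)+\frac{HL^8}n+\omega\Big\}.$$

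*The infimum is over all measurable forecasts. A single nested predictive factor forecast attains the upper bound for all profiles.*

The proof is in Appendix D. The bounds agree up to logarithms when $H$ is of order $h$, and more generally whenever $H/n\le C\{r(\Lambda)+h/n+\omega\}$.

We give two applications. In both, $H=h$, $\tau=0$ and $b\ge1$, and constants may depend on the exponents.

**Corollary 1** *Consider the models that satisfy Assumptions 1–3, $\|\rho\|_2\le K$ and $\lambda_{0,i}\le i^{-b}$.*

*i) Up to powers of $L$, the minimax risk is $(nh)^{-b/(b+1)}+h/n$.*

*ii) For large $n$ and every $h\le n$, every direct rule has maximal risk at least $c\,n^{-b/(b+1)}$.*

**Proof:** Horn's inequality says that the product of the $i$ largest singular values is submultiplicative. For $\rho$, the square of this product is at most $(K^2/i)^i$. Hence

$$\lambda_{s,i}\le(K^2/i)^s(i!)^{-b/i}\le(K^2/i)^s(e/i)^b.$$

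Suppose $i\ge4^bK^2$ and put $z=i(s+1)^2$. Since $(s+1)^2\le4^s$, we get $\lambda_{s,i}\le(e/z)^b$, while $ip_s=z/(nh)$. The smaller of the two is at most $C(nh)^{-b/(b+1)}$. For the remaining $i$, $ip_s\le Ch/n$. Theorem 2 now gives the upper bound in i).

For the lower bounds take $\Lambda_{s,i}=i^{-b}$. The models with $s=0$ and the scalar models of Appendix A lie in the present class. So Lemma 2 and the case $s=0$ of Appendix D complete i). Theorem 1, whose proof uses only these models, gives ii) with $d=\lfloor n^{1/(b+1)}\rfloor-1$. □

Thus for $h\le n^{1/(2b+1)}$, a direct rule needs about $h$ times as much data as the nested forecast, up to logarithms.

The second application shows that intermediate horizons can determine the rate. Suppose the $i$-th component relaxes at a rate of order $i^a/h$. Diffusion across maturities, as in Cont (2005), corresponds to $a=2$.

**Corollary 2** *Let $a>0$ and $\Lambda_{s,i}=i^{-b}\exp\{-s(i^a-1)/h\}$. Up to powers of $L$, the minimax risk over $\mathcal P(\Lambda)$ is*

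$$(nh)^{-b/(b+1)}+(h/n)^{b/(b+(1-2a)_+)} .$$

**Proof:** We evaluate $r(\Lambda)+h/n$. The terms with $s=0$ give the first rate. Those with $i=1$ are at most $h/n$. For $i\ge2$, the terms with $s>hL/(i^a-1)$ are at most $1/n$. The remaining terms are at most $\min\{i^{-b},CL^2i^{1-2a}h/n\}$. The choice $s=\lceil h/i^a\rceil-1$ attains this bound up to a factor $CL^2$. Maximize over $i$ and apply Theorem 3. □

So with frequent enough sampling, the parametric rate $h/n$ is attainable up to logarithms exactly when $a\ge1/2$.

## Conclusion

The difficulty of a long-horizon curve forecast is governed by how many predictive factors survive at each shorter horizon. The direct regression pays at least $1/n$ for every principal component it uses, however quickly that component dies out. Screening the factors at doubling horizons lowers this price to $1/(nh)$ and keeps the protection against measurement error. Whether $H/n$ can be replaced by $h/n$ in Theorem 3 remains open.

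## Appendix A

This appendix collects the models used in the lower bounds. We use $0.8/h\le1-\mu^2\le2/h$ throughout.

**Lemma 1.** *Let $0\le s<h$, $1\le d<n$ and $\lambda=\Lambda_{s,d+1}/80>0$. Put $\varphi=n^{-1/(s+1)}$ if $s\ge1$, and $\varphi=0$ if $s=0$. Suppose*

$$v:=\gamma^2m^2\le\min\{\lambda,\ m/(80h)\}.$$

*Then model (E) with $u_t=0$ belongs to $\mathcal P(\Lambda)$, and $\psi_h\ge m/4$, $m\ge(s+1)/L$. If $s=0$, then also $\|\rho\|_2\le\sqrt2$ and $\lambda_{0,i}\le\Lambda_{0,i}$.*

**Proof:** The bound on $m$ follows from $1-e^{-x}\le x$. Since $L\ge2$, we have $\varphi\le\mu^2$. Hence

$$\psi_k\le\frac{\mu^{k-1}}{1-\sqrt\varphi}\le2m\mu^{k-1},\qquad\psi_h\ge\mu^h(1-\varphi^h)m\ge m/4.$$

On the $d+1$ active coordinates, and for $k\ge1$,

$$\rho^k=\begin{pmatrix}\mu^k&\psi_k\gamma\theta'/\sqrt\lambda\\0&\varphi^kI\end{pmatrix};$$

we set $\rho=0$ on the others. The off-diagonal block has norm at most $2\mu^{k-1}$, so $\|\rho^k\|\le7\mu^k$. For $k\ge h/2$ we have $\varphi^{2k}\le1/n$, so $\|\rho^k\|_2^2\le6$. If $s=0$, then $\|\rho\|_2^2\le1+v/\lambda\le2$.

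The autocovariances of a coordinate of $X_t$ sum to at most $2m$. Therefore $\operatorname{Var}y_t\le1/20+2m\gamma^2/(1-\mu^2)\le7/80$. Since $d\lambda\le1/80$, we get $\operatorname{tr}\Gamma\le1/10$. For a Gaussian vector this gives $Ee^{\|f_t\|^2}\le(1-2\operatorname{tr}\Gamma)^{-1/2}\le2$.

Finally, $\rho^k\Gamma(\rho^k)'$ has rank at most $d+1$ and norm at most $1$. Its lower diagonal block is $\varphi^{2k}\lambda I$. By interlacing, $\lambda_{k,i}\le\varphi^{2k}\lambda$ for $2\le i\le d+1$. This is at most $\Lambda_{k,i}$ when $k\le s$, and at most $1/n$ when $k>s$. □

**Lemma 2.** *Over the scalar Gaussian models in $\mathcal P(\Lambda)$, every forecast has maximal risk at least $c(h/n+\omega)$. The bound $ch/n$ requires no measurement error.*

**Proof:** Take two error-free auto-regressions with innovation variance $\sigma^2$ and roots $\mu$ and $\mu-\delta$, where $\delta=\kappa/\sqrt{nh}$ and $\kappa$ is small. The Kullback-Leibler divergence between their sample laws $P_0,P_1$ is at most $C(nh\delta^2+h^2\delta^2)\le C\kappa^2$. Here the second term comes from the first observation. The two ideal forecasts differ by at least $h\delta|y_n|/4$. So the two risks sum to at least

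$$c\,h^2\delta^2\int y_n^2\,\min(dP_0,dP_1).$$

Under $P_0$, $y_n\sim N(0,1/20)$. By Pinsker's inequality the integral exceeds a positive constant when $\kappa$ is small. This gives $ch/n$.

Next take the known root $\mu$ and Gaussian measurement error of variance $\tau^2/20>0$. The variance $q$ of $y_n$ given the entire observed past satisfies the Kalman equation

$$\frac1q=\frac1{\mu^2q+\sigma^2}+\frac{20}{\tau^2}.$$

Equivalently, $\mu^2q^2+\sigma^2(1+\tau^2)q=\sigma^2\tau^2/20$. Thus $q\ge c\min\{\tau^2,\tau\sigma\}$. Every forecast has risk at least $\mu^{2h}q\ge c\omega$. □

## Appendix B

**Proof of Theorem 1:** The hypotheses give $CL\le d\le\sqrt n$, so $n$ is large when $C$ is. Let $\kappa_1,\kappa_2\le1/80$ be small constants. If $d>\kappa_1n/h$, then $h/n>\kappa_1/d\ge\kappa_1d/n$ and Lemma 2 applies. Assume therefore that $d\le\kappa_1n/h$.

Use Lemma 1 with $s=0$ and $\gamma^2=\kappa_2d/n$. Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $X$ be the matrix with rows $X_1',\dots,X_{n-1}'$, and let $y=(y_1,\dots,y_n)'$. Given $(\theta,X)$, we have $y\sim N(\nu,\Omega_1)$ with

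$$\nu_t=\gamma\sum_{1\le t'<t}\mu^{t-1-t'}\theta'X_{t'}.$$

The matrix $\Omega_1$ does not depend on $(\theta,X)$, and $\Omega_1\succeq\Omega:=(\mu^{|t-t'|}/20)_{t,t'}$. Also

$$\|\Omega\|\le Ch,\qquad\|\Omega^{-1}\|\le Ch,\qquad\nu'\Omega_1^{-1}\nu=\gamma^2\|X\theta\|^2/\sigma^2\le C\|X\theta\|^2 .\tag4$$

Let $\mathcal D$ consist of:

- (a) $X$ and the three vectors $\sum_tX_ty_{t+k}$, $k\in\{-h,0,h\}$, with sums over $1\le t<n$, $1\le t+k\le n$;
- (b) the numbers $y_n$, $y_{n-h}$ and $\sum_ty_t$;
- (c) the pair $Y=(y'y,\ y'Ay)$, where $A$ is symmetric and $y'Ay=\sum_{t\le n-h}y_ty_{t+h}$;
- (d) the index $T$.

A direct rule is a function of $(\mathcal D,X_n)$, and $X_n$ is independent of $(\theta,\mathcal D)$. By (1), its average risk is at least

$$\psi_h^2\gamma^2\,E\operatorname{tr}\operatorname{Cov}(\theta\mid\mathcal D)\ \ge\ \frac{\gamma^2}{16}\Big(1-\frac{2I(\theta;\mathcal D)}d\Big).\tag5$$

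Here $I$ is mutual information. To obtain the inequality, note that $\frac d2E\big(E[\theta_k\mid\mathcal D]\big)^2\le I(\theta_k;\mathcal D)$ by Pinsker's inequality. Since the $\theta_k$ are independent, these informations sum to at most $I(\theta;\mathcal D)$. We bound $I(\theta;\mathcal D)$ by the chain rule.

*Part (a).* Write the three vectors as $W'y$, where the $n\times3d$ matrix $W$ is linear in $X$. Fix a unit vector $a=(a_{-h},a_0,a_h)\in\mathbb R^{3d}$. Then $a'W'\Omega Wa$ is a nonnegative quadratic form in the entries of $X$, with operator norm at most $3\|\Omega\|\le Ch$. Its mean is

$$\sum_tE\Big\|\sum_ka_k\tilde y_{t+k}\Big\|^2,\qquad\tilde y\sim N(0,\Omega),$$

where out-of-range terms are omitted. The covariance of $(\tilde y_{t-h},\tilde y_t,\tilde y_{t+h})$ is a fixed positive definite matrix. So the mean lies between $cn$ and $n$.

By the Hanson-Wright inequality, a deviation of $\epsilon n$ from the mean, $\epsilon\le1$, has probability at most $2e^{-c\epsilon^2n/h}$. Take a union bound over a $1/4$-net of at most $9^{3d}$ unit vectors (Vershynin (2018), Chapters 4 and 6). For small $\kappa_1$, this gives $W'\Omega W\succeq cnI$ outside an event of probability $2e^{-cn/h}\le n^{-2}$.

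The $k$-th block of $W'\nu$ is $\gamma X'B_kX\theta$, where each entry of $B_k$ is either zero or $\mu^{t+k-1-t'}$ with a nonnegative exponent. Hence $\|B_k\|_2^2\le2nh$ and $|\operatorname{tr}B_k|\le n$. Rotating $\theta$ to a coordinate vector gives

$$E\|X'B_kX\theta\|^2\le(d+1)\|B_k\|_2^2+(\operatorname{tr}B_k)^2\le Cn^2.$$

Comparing the law of $W'y$ with $N(0,W'\Omega_1W)$, we obtain

$$I(\theta;X,W'y)\le\tfrac12E\,\nu'W(W'\Omega_1W)^+W'\nu\le C\gamma^2n+C=C\kappa_2d+C.$$

On the exceptional event we bounded the quadratic form by $\nu'\Omega_1^{-1}\nu$ and used (4) with the Cauchy-Schwarz inequality.

*Part (b).* Given (a), these numbers are equivalent to at most three coordinates of $\Omega_1^{-1/2}y$, in orthonormal directions orthogonal to those already revealed. Given $\theta$ and (a), the coordinates are independent Gaussian with unit variance. Their unconditional second moments are at most $Cn$ by (4). So they add at most $CL$ to the information.

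*Part (c).* Let $\mathcal N$ be the common kernel of the $3d+3$ linear functionals of $y$ in (a) and (b). It depends only on $X$.

Divide the dates into consecutive triples of blocks of length $h$. Consider the vectors $v$ whose second block in every triple equals the first, and which vanish on third blocks and leftover dates. They satisfy $v'Av=\|v\|^2/2$. If the second block is minus the first, then $v'Av=-\|v\|^2/2$. Both spaces have dimension at least $n/6>3d+3$, so both meet $\mathcal N$ nontrivially. Thus the compression of $A$ to $\mathcal N$ has orthonormal eigenvectors $v_1,v_2$ with eigenvalues $\beta_1\ge1/2$ and $\beta_2\le-1/2$.

Write $y=y^\circ+z_1v_1+z_2v_2$ with $y^\circ\perp v_1,v_2$. Then (a) and (b) are functions of $(X,y^\circ)$. Condition on $(\theta,X,y^\circ)$. By (4), $z$ is Gaussian with precision matrix at most $ChI$. For some constants $k_1,k_2$,

$$Y=\text{const}+\big(z_1^2+z_2^2,\ \ \beta_1z_1^2+\beta_2z_2^2+2k_1z_1+2k_2z_2\big).$$

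The Jacobian of this map is $\mathcal J=4\{z_1((\beta_2-\beta_1)z_2+k_2)-k_1z_2\}$.

A Gaussian variable $\zeta$ of variance $w^2$, with any mean, satisfies $E\log|\zeta|\ge\log w-1$. Apply this first in $z_1$ given $z_2$, and then in $z_2$. The result is $E\log|\mathcal J|\ge-CL$. By Bézout's theorem, a value of $Y$ has at most four preimages with $\mathcal J\ne0$. The change of variables formula for differential entropy therefore gives

$$\operatorname{Ent}(Y\mid\theta,X,y^\circ)\ge\operatorname{Ent}(z\mid\theta,X,y^\circ)+E\log|\mathcal J|-\log4\ge-CL.$$

On the other hand, $\operatorname{Ent}(Y)\le CL$ because $E\|Y\|^2\le Cn^2$. The information added by $Y$ is at most the difference of these entropies, which is at most $CL$.

*Part (d)* adds at most $10L$.

In total, $I(\theta;\mathcal D)\le C\kappa_2d+CL$. This is at most $d/4$ when $\kappa_2$ is small and $d/L$ is large. Now (5) proves the theorem. □

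## Appendix C

**Proof of Theorem 2:** If $\alpha>1$, then $\mathcal R(0)\le1$ and there is nothing to prove. Let $\alpha\le1$. For large $C_0$ we have $N\ge n/(20J)\ge h$. Consequently $S_{j-1}$ is determined before $I_j$ begins, and all stages use only dates up to $n/2$. The constants $C$ below do not depend on $C_0$.

Put $\eta=1/(8K^2J)$, $w_t=(f_t,x_t)$, and

$$M=Ew_tw_t'+\alpha I,\qquad\hat M_j=\frac1N\sum_{t\in I_j}w_tw_t'+\alpha I,\qquad G=Ex_tx_t'+\alpha I.$$

Let $\mathcal E$ be the event that $(1-\eta)M\preceq\hat M_j\preceq(1+\eta)M$ for all $j\le J$. On $\mathcal E$ the same inequalities hold between $G$ and $\hat G_j$.

**Lemma 3.** *For large $C_0$, $\Pr(\mathcal E^c)\le Cn^{-20}$.*

**Proof:** We use the following consequence of the operator Bernstein inequality (Minsker (2017); Tropp (2015), Chapter 7). If $v_1,\dots,v_k$ are i.i.d. with $\|v_1\|^2\le B$ and $Ev_1v_1'\preceq I$, then for $0<t\le1$

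$$\Pr\Big\{\Big\|\frac1k\sum_iv_iv_i'-Ev_1v_1'\Big\|>t\Big\}\le C(1+B)e^{-ckt^2/B}.$$

Let $q=\lceil C_1HL\rceil$. Define $\tilde w_t$ like $w_t$, with each $f_{t'}$ replaced by $\sum_{k<q}\rho^k\varepsilon_{t'-k}=f_{t'}-\rho^qf_{t'-q}$. By Jensen's inequality, $Ee^{\|w_t\|^2/5}\le2$ and $Ee^{\|\tilde w_t\|^2/5}\le2$. Put $\bar w_t=\tilde w_t\,1\{\|\tilde w_t\|^2\le C_1L\}$. By Assumption 2 we can fix $C_1=C_1(K)$ so that

$$E\|w_t-\tilde w_t\|^4+E\|w_t-\bar w_t\|^4\le n^{-120}.\tag6$$

In particular, $E\tilde w_t\tilde w_t'\preceq M$ and $E\bar w_t\bar w_t'\preceq M$. By Markov's inequality, outside an event of probability $Cn^{-20}$, replacing $w_t$ by $\bar w_t$ changes every $\hat M_j-M$ by at most $\eta\alpha/2$ in norm.

Within a residue class modulo $q+h$, the vectors $M^{-1/2}\bar w_t$ are i.i.d., with squared norm at most $B=C_1L/\alpha$. For large $C_0$, each class has $k\ge N/(2(q+h))$ members in $I_j$. Then

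$$k\eta^2/B\ge c\,n\alpha/(J^3HL^2)\ge cC_0L.$$

Apply the Bernstein inequality with $t=\eta/2$, and take a union bound over the at most $n$ pairs of a class and a stage. □

We need some more notation. Let $d_j=\dim S_j$ and $\delta_j=Ed_j+1$. Let $Q_j=\sum_ib_ib_i'$ for a $G$-orthonormal basis of $S_{j-1}$. Then $Q_j\preceq G^{-1}$ and $\hat Q_j\preceq\hat G_j^{-1}$. On $\mathcal E$ we also have $\hat Q_j\preceq Q_j/(1-\eta)$. For $j\ge1$ and $s=s_j$, write

$$\hat D_j=\rho^s\hat C_j+Z_j,\qquad\hat C_j=\frac1N\sum_{t\in I_j}f_tx_t',\qquad V_j=\rho^{h-s},\qquad\hat\Theta_j=\hat D_j\hat Q_j .$$

Since $\hat\Theta_J$ is a ridge regression on $S_{J-1}$, we have $\alpha\|\hat\Theta_J\|_2^2\le N^{-1}\sum_{I_J}\|g_{t+h}\|^2$. Also $\alpha\ge1/n$ and $d_j\le N$. Thus $\|\hat\Theta_J\|_2^2$, $x_t'Q_jx_t$ and $d_j$ all have second moments at most $Cn^2$. By Lemma 3, the event $\mathcal E^c$ contributes at most $Cn^{-9}$ to their expectations.

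The next lemma is the source of the gain. Regression noise at a short horizon becomes small once it is carried forward to horizon $h$ by $V_j$. The method never has to know $V_j$.

**Lemma 4.** *For $1\le j\le J$ and $s=s_j$,*

$$E\|Z_jQ_j^{1/2}\|_2^2\le\frac{Cs\,\delta_{j-1}}N,\qquad E\|V_jZ_jQ_j^{1/2}\|_2^2\le C\Big(\frac{s^2}h+\tau^2\Big)\frac{\delta_{j-1}}N .$$

**Proof:** Put $\chi_a=\|\rho^a\Sigma^{1/2}\|_2^2$. Then $\sum_a\chi_a=\operatorname{tr}\Gamma\le1$, and $\chi_a\le K^2\chi_{a'}$ for $a'\le a$. Hence

$$\chi_a\le K^2/(a+1).\tag7$$

We have

$$Z_j=\frac1N\sum_{t\in I_j}\Big(\sum_{k=1}^s\rho^{s-k}\varepsilon_{t+k}+u_{t+s}\Big)x_t' .$$

The operator $Q_j$ is determined before $I_j$. So for fixed $k$ and fixed bounded $V$, the terms $V\rho^{s-k}\varepsilon_{t+k}(Q_j^{1/2}x_t)'$ are martingale differences in $t$. The same holds for the terms with $u_{t+s}$. Applying the Cauchy-Schwarz inequality in $k$ gives

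$$E\|VZ_jQ_j^{1/2}\|_2^2\le\frac2N\Big(s\sum_{k=1}^s\|V\rho^{s-k}\Sigma^{1/2}\|_2^2+\operatorname{tr}VRV'\Big)\,E\,\frac1N\sum_{t\in I_j}x_t'Q_jx_t .$$

On $\mathcal E$, the last average is at most $\operatorname{tr}Q_j\hat G_j\le2d_{j-1}$. So its expectation is at most $C\delta_{j-1}$.

For $V=I$ the bracket is at most $s+1$. This proves the first bound, and also the second when $j=J$. For $j<J$ and $V=V_j$, use (2), (7) and Assumption 3: the bracket is at most $2K^2s^2/h+K^2\tau^2$. □

Next we bound the number of retained factors. Write $r=r(\lambda)$ and

$$r_*=r+\frac hn+\frac{1\{\ell>1\}}{nh\alpha}.$$

**Lemma 5.** *For large $C_0$ and $0\le j<J$, we have $\delta_j\le C/\alpha$ and $p_{s_j}\delta_j\le Cr_*$.*

**Proof:** Work on $\mathcal E$. If $d=d_0\ge1$, rule (3) gives

$$\alpha/2+dp_0<2\lambda_d(Ex_tx_t')\le4/d.$$

So $d_j\le d_0\le8/\alpha$, which proves the first claim. It also proves the second for $j=0$ and $\ell>1$. If $\ell=1$, then $\lambda_d(Ex_tx_t')=\lambda_{0,d}$, and therefore $dp_0\le2\min\{\lambda_{0,d},dp_0\}\le2r$.

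Now let $1\le j<J$, $s=s_j$ and $z_j=\|Z_jQ_j^{1/2}\|_2^2$. The $\hat\lambda_i$ are the squared singular values of

$$\hat D_j\hat Q_j^{1/2}=\rho^s\hat C_j\hat Q_j^{1/2}+Z_j\hat Q_j^{1/2}.$$

By the Schur complement inequality,

$$\hat C_j\hat Q_j\hat C_j'\preceq\hat C_j\hat G_j^{-1}\hat C_j'\preceq\frac1N\sum_{t\in I_j}f_tf_t'\preceq2\Gamma+\eta\alpha I.$$

So the $i$-th squared singular value of the first summand is at most $2\lambda_{s,i}+\alpha/8$. That of the second summand is at most $2z_j/i$.

Suppose $d=d_j\ge1$ and put $i=\lceil d/2\rceil$. Rule (3) and Weyl's inequality for singular values give

$$\alpha+dp_s<\hat\lambda_d\le4\lambda_{s,i}+\alpha/4+8z_j/d.$$

Hence either $d\le16z_j/\alpha$ or $dp_s\le4\lambda_{s,i}$. In the second case $dp_s\le4\min\{\lambda_{s,i},ip_s\}\le4r$. In both cases $p_sd_j\le4r+16p_sz_j/\alpha$.

Take expectations, and use Lemma 4, (2) and $p_s\le h/n$:

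$$p_{s_j}\delta_j\le4r+\frac{Ch}n+\frac{Ch}{N\alpha}\,p_{s_{j-1}}\delta_{j-1}.$$

The last coefficient is at most $1/2$ for large $C_0$. Induction completes the proof. □

It remains to show that the retained factors can still reproduce the ideal forecast. For a fixed Hilbert-Schmidt operator $\Theta$, define

$$\Phi(\Theta)^2=\|(\rho^h,-\Theta)M^{1/2}\|_2^2=E\|\rho^hf_t-\Theta x_t\|^2+\alpha\|\rho^h\|_2^2+\alpha\|\Theta\|_2^2 .$$

Put $|\Theta|=\|\Theta G^{1/2}\|_2$, so that $\Phi(\Theta+\Delta)\le\Phi(\Theta)+|\Delta|$. Let $\phi_j$ be the minimum of $\Phi$ over the operators that vanish on $S_j^\perp$. The three steps below hold on $\mathcal E$.

*Starting point.* Define $\Theta_*$ by $\Theta_*x_t=\ell^{-1}\sum_{k<\ell}\rho^{h+k}g_{t-k}$. Then $\|\Theta_*\|_2\le K$. By (7), $E\|\rho^hf_t-\rho^{h+k}f_{t-k}\|^2\le K^2k/h$. Since the measurement errors are independent,

$$\Phi(\Theta_*)^2\le K^2\{(\ell-1)/h+\tau^2/\ell+2\alpha\}.$$

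Let $P$ be the orthogonal projector on $S_0$. By (3), $(I-P)\hat G_0(I-P)$ has norm at most $2\alpha+(d_0+1)p_0$. Using the candidate $\Theta_*P$, we get

$$\phi_0\le\Phi(\Theta_*)+2K\{\alpha+(d_0+1)p_0\}^{1/2}.\tag8$$

*Regression.* We have $V_j\hat\Theta_j=\rho^h\hat C_j\hat Q_j+V_jZ_j\hat Q_j$. The first term minimizes $\|(\rho^h,-\Theta)\hat M_j^{1/2}\|_2$ over the operators that vanish on $S_{j-1}^\perp$. Its $\Phi$-value is therefore at most $\{(1+\eta)/(1-\eta)\}^{1/2}\phi_{j-1}$. For the second term, use $\hat Q_j\hat G_j\hat Q_j=\hat Q_j\preceq Q_j/(1-\eta)$. Together these give

$$\Phi(V_j\hat\Theta_j)\le(1+2\eta)\phi_{j-1}+2\|V_jZ_jQ_j^{1/2}\|_2 .\tag9$$

*Discarding factors.* For $1\le j<J$, let $\Delta_j=\sum_{i>d_j}(\hat D_j\hat b_i)\hat b_i'$. The vectors $\hat D_j\hat b_i$ are orthogonal, with squared norms $\hat\lambda_i$. So (3) gives

$$\|\Delta_j\hat G_j\Delta_j'\|\le\alpha+(d_j+1)p_{s_j}.$$

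The operator $V_j(\hat\Theta_j-\Delta_j)$ vanishes on $S_j^\perp$, and $\|V_j\|_2\le K$. Hence

$$\phi_j\le\Phi(V_j\hat\Theta_j)+2K\{\alpha+(d_j+1)p_{s_j}\}^{1/2}.\tag{10}$$

Now chain (8)–(10), using $(1+2\eta)^J\le2$ and $V_J=I$. On $\mathcal E$,

$$\Phi(\hat\Theta_J)\le C\Big[\Phi(\Theta_*)+\sum_{j=0}^{J-1}\{\alpha+(d_j+1)p_{s_j}\}^{1/2}+\sum_{j=1}^J\|V_jZ_jQ_j^{1/2}\|_2\Big].$$

Since $s_j^2/(hN)\le CJp_{s_{j-1}}$, Lemmas 4 and 5 give $E\|V_jZ_jQ_j^{1/2}\|_2^2\le CJ\{r_*+\tau^2/(n\alpha)\}$. It follows that

$$E\,\Phi(\hat\Theta_J)^2\le C\Big\{\frac{\tau^2}\ell+\frac{\ell-1}h+J^2\alpha+J^3r_*+\frac{J^3\tau^2}{n\alpha}\Big\}.$$

Because $n\alpha\ge hJ^3$, we have $J^3h/n\le\alpha$ and $J^3\tau^2/(n\alpha)\le\tau^2/\ell$. For $\ell>1$ we also have $J^3/(nh\alpha)\le(\ell-1)/h$. So the right side is at most the bound stated in the theorem.

Finally, $\tilde w_n$ depends only on shocks dated after $n/2$. It is therefore independent of $\hat\Theta_J$. Using $E\tilde w_n\tilde w_n'\preceq M$, then (6) and the Cauchy-Schwarz inequality, we conclude that

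$$\mathcal R(\hat F)=E\|(\rho^h,-\hat\Theta_J)w_n\|^2\le2E\,\Phi(\hat\Theta_J)^2+Cn^{-9}.\qquad\square$$

## Appendix D

**Proof of Theorem 3:** For the upper bound, apply Theorem 2 with $\alpha=C_0H(JL)^3/n$ and $\ell=\max\{1,\lceil\tau\sqrt h\rceil\}$. Use $r(\lambda)\le r(\Lambda)+1/n$ and $J\le CL$.

For the lower bound, Lemma 2 supplies $c(h/n+\omega)$. It also covers the terms of $r(\Lambda)$ with $i=1$ or $i>n$, which are at most $h/n$. So fix $s<h$ and $2\le i\le n$ with $\Lambda_{s,i}>0$. Take model (E) as in Lemma 1, with $d=i-1$ and

$$v=\gamma^2m^2=\frac1{80}\min\Big\{\Lambda_{s,i},\ \frac{dm^2}{nh}\Big\}.$$

A minimum is at most the geometric mean, and $\Lambda_{s,i}\le1/d$. Hence $v\le m/(80\sqrt{nh})\le m/(80h)$, and Lemma 1 applies.

Condition on the whole path $X=(X_t)_{t\le n}$, whose law does not involve $\theta$. Then $y_1,\dots,y_n$ form a Gaussian linear model in $\theta$. Its Fisher information is

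$$\mathcal I=\frac{\gamma^2}{\sigma^2}\sum_{t=1}^{n-1}X_tX_t'+20\gamma^2\zeta\zeta',\qquad\zeta=\sum_{k\ge0}\mu^kX_{-k},$$

where the second term comes from $y_1$.

The $d$ coordinate series of $X$ are independent. Over the dates $1,\dots,n-1$, each has a covariance matrix $\Psi$ with $\operatorname{tr}\Psi\le n$ and $\|\Psi\|\le2m$. For a standard Gaussian matrix $\Xi$ with $d$ columns, Chevet's inequality and Gaussian concentration give $E\|\Psi^{1/2}\Xi\|^2\le C(\operatorname{tr}\Psi+d\|\Psi\|)$ (Vershynin (2018)). Also $E\|\zeta\|^2\le3dmh$. Therefore

$$E\|\mathcal I\|\le C\gamma^2h(n+dm)=C\Big(\frac{vnh}{m^2}+\frac{vhd}m\Big)\le Cd.$$

Give the coordinates of $\theta$ independent prior densities $\sqrt d\cos^2(\pi\sqrt d\,x/2)$ on $|x|\le d^{-1/2}$. Then $\|\theta\|\le1$, and the prior has Fisher information $\pi^2dI$. By the van Trees inequality (Gill and Levit (1995)), every estimator of $\theta'X_n$ has Bayes risk, conditionally on $X$, at least

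$$X_n'(\mathcal I+\pi^2dI)^{-1}X_n\ \ge\ \frac{\|X_n\|^2}{\|\mathcal I\|+\pi^2d}.$$

By the Paley-Zygmund inequality, $\|X_n\|^2\ge d/2$ with probability at least $1/12$. By Markov's inequality, $\|\mathcal I\|>24E\|\mathcal I\|$ with probability at most $1/24$. So the unconditional Bayes risk is at least a positive constant.

By (1), any forecast yields an estimator of $\theta'X_n$: subtract $\mu^hy_n$ from its first coordinate and divide by $\psi_h\gamma$. Consequently

$$\sup_{\mathcal P(\Lambda)}\mathcal R(F)\ \ge\ c\,\psi_h^2\gamma^2\ \ge\ c\,v\ \ge\ \frac c{L^2}\min\{\Lambda_{s,i},\,ip_s\}.$$

Maximizing over $s$ and $i$ completes the proof. □
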